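# A SHORT PROOF OF THE COMPLEXITY REDUCTION FOR THE LONG-STEP PATH-FOLLOWING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Den Hertog, Roos, and Vial proved that the long-step logarithmic barrier method with partial updating and a Goldstein–Armijo safeguard needs $O(n^3L)$ or $O(n^{3.5}L)$ operations, according to how fast the barrier parameter is reduced. A short, self-contained proof is given, in which one identity for the barrier function is applied at three points. The assumptions are theirs: a bounded, strictly feasible linear program, a nearly centered starting point, and a cost of $O(n^2)$ for each linesearch. The proof also shows that the safeguard can be omitted when the linesearch is exact.

**Key words.** linear programming, interior point method, logarithmic barrier function, partial updating, Bregman distance

**AMS(MOS) subject classification.** 90C05

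## 1. Introduction

Karmarkar [10] observed that an interior point method can save a factor $\sqrt n$ by correcting its scaling matrix only in the coordinates that have changed appreciably. Vaidya [13] and Gonzaga [8] obtained $O(n^3L)$ short-step methods in this way. Anstreicher [1] made the device compatible with linesearches by imposing a Goldstein–Armijo condition; see also Anstreicher and Bosch [2], [3].

Den Hertog, Roos, and Vial [7] carried this over to the long-step barrier method of Roos and Vial [12] and Gonzaga [9]; see also [6]. Let the barrier parameter be multiplied by $1-\theta$ in each outer iteration. For a bounded, strictly feasible problem and a nearly centered start, their main result is a total of $O(n^{3.5}L)$ operations for fixed $\theta$, and $O(n^3L)$ for $\theta=\nu/\sqrt n$, a linesearch being counted as $O(n^2)$. Their proof has ten lemmas. It uses the derivative of the central path, quadratic convergence, sums over infinite Newton sequences, a Taylor series, and Anstreicher's estimates of truncated logarithms.

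We prove the same result, including the explicit bounds behind it, without any of these tools. We write the barrier function as its linearization plus a remainder, and choose the base point in three ways.

- At a point built from the dual slack, this bounds the total decrease available in an outer iteration (Lemma 2.1).
- At the start of a step, it shows that the step uses up a fixed amount of this decrease (Lemma 4.2).
- At the end of a step, it shows that the decrease pays for the movement of the coordinates (Lemma 4.4).

Several ingredients are known. Lemma 2.1 adapts the weak duality bound for barrier functions found in Boyd and Vandenberghe [4, §11.5] and Vandenberghe [14]; a similar computation occurs in the primal-dual analysis of Roos, Terlaky, and Vial [11]. Lemma 4.2 is the usual damped step estimate. The remainder term, and its behavior at a minimizer, go back to Bregman [5]. Charging updates to the decrease of a merit function is Anstreicher's idea [1]. The third use of the identity appears to be new in this setting. It gives a bound on the updates that does not contain the Goldstein–Armijo factor, and which therefore also holds for an exact linesearch with no safeguard.

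Section 2 contains the identity and its first application. The algorithm is stated in §3 and analyzed in §4.

*Notation.* We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices built from vectors $x$ and $\tilde x$ are $X$ and $\tilde X$.

## 2. Properties of the barrier function

The primal and dual problems are

$$\text{(P)}\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\}.$$

As in [7], the $m\times n$ matrix $A$ has rank $m$, and the data are integers of total length $L$, so that $\ln n=O(L)$. The feasible set of (P) is bounded and contains a *strictly feasible* point, that is, one with $x>0$. For $\mu>0$ and any $x>0$, feasible or not, let

$$f(x,\mu):=\frac{c^Tx}{\mu}-\sum_{j=1}^n\ln x_j,\qquad\text{so that}\qquad \nabla f(x,\mu)=\frac c\mu-X^{-1}e .$$

Put $\psi(t):=t-1-\ln t$ and $B(z,x):=\sum_j\psi(z_j/x_j)$. Substitution shows that for all $x,z>0$,

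$$f(z,\mu)-f(x,\mu)=\nabla f(x,\mu)^T(z-x)+B(z,x). \tag{1}$$

We call $x$ the *base point* of (1). Since $\psi(t)=\int_1^t\frac{u-1}{u}\,du$, we have for $t>0$

$$\frac{(t-1)^2}{2\max(1,t)}\le\psi(t)\le\frac{(t-1)^2}{2\min(1,t)}. \tag{2}$$

In particular $B\ge0$. For $0<\theta<1$ define

$$G:=\frac{\theta}{1-\theta}\Big(\theta n+\frac{\sqrt n}{2}\Big)+\frac14 .$$

**LEMMA 2.1.** *Let $x$ be strictly feasible, $A^Ty+s=c$, and $\|Xs/\mu-e\|\le\frac12$. Then $s>0$ and $x^Ts\le\frac32n\mu$. Moreover, with $\mu':=(1-\theta)\mu$, every strictly feasible $z$ satisfies*

$$f(x,\mu')-f(z,\mu')\le G .$$

*Proof.* Let $t:=Xs/\mu$. Then $t_j\ge\frac12$ and $\sum_j(t_j-1)\le\frac12\sqrt n$, which gives the first two claims.

Define $\hat x_j:=\mu'/s_j$. The gradient $\nabla f(\hat x,\mu')=A^Ty/\mu'$ is orthogonal to $x-z$. Apply (1) with base point $\hat x$ to both $x$ and $z$, and subtract:

$$f(x,\mu')-f(z,\mu')=B(x,\hat x)-B(z,\hat x)\le B(x,\hat x)=\sum_{j=1}^n\psi\Big(\frac{t_j}{1-\theta}\Big).$$

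By (2) and $\ln(1-\theta)\le-\theta$,

$$\psi\Big(\frac{t_j}{1-\theta}\Big)=\psi(t_j)+\frac{\theta t_j}{1-\theta}+\ln(1-\theta)\le(t_j-1)^2+\frac{\theta}{1-\theta}\,(t_j-1+\theta).$$

The sum of the right-hand sides is at most $G$. □

## 3. The long-step algorithm with partial updating

Fix $\rho>1$. Along with the strictly feasible iterate $x$, the algorithm keeps a vector $\tilde x$ for which the diagonal entries of $D:=\tilde XX^{-1}$ lie between $1/\rho$ and $\rho$. The current $x,\tilde x,\mu$ determine $p,y,s,\delta$ through

$$A^Ty+s=c,\qquad Ap=0,\qquad \tilde X^{-2}p=X^{-1}e-\frac s\mu,\qquad \delta:=\|\tilde X^{-1}p\|. \tag{3}$$

Here $p$ and $\delta$ are the approximate Newton direction $\tilde p$ and the proximity measure $\tilde\delta$ of [7]. From (3) we read off

$$\nabla f(x,\mu)^Tp=-\delta^2,\qquad \|X^{-1}p\|\le\rho\delta,\qquad \|Xs/\mu-e\|\le\rho\delta. \tag{4}$$

Indeed, $\nabla f(x,\mu)=A^Ty/\mu-\tilde X^{-2}p$, while $X^{-1}p=D\tilde X^{-1}p$ and $e-Xs/\mu=D^{-1}\tilde X^{-1}p$.

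A steplength $\alpha\ge0$ is *admissible* if $x+\alpha p>0$ and the Goldstein–Armijo condition

$$f(x,\mu)-f(x+\alpha p,\mu)\ge\zeta\alpha\delta^2 \tag{5}$$

holds. In [7] the factor satisfies $0<\zeta\le\frac12$. We also allow $\zeta=0$, which turns the linesearch below into an ordinary exact one.

**Long-step algorithm**

**Input:** $0<\mu_0\le2^L$; $\ 0<\theta<1$; $\ \rho>1$; $\ 0\le\zeta\le\frac12$; a strictly feasible $x^0$ such that $\delta\le\frac1{2\rho}$ when $x=\tilde x=x^0$ and $\mu=\mu_0$.

**begin**
&emsp;$x:=x^0$; $\ \tilde x:=x^0$; $\ \mu:=\mu_0$;
&emsp;**while** $x^Ts>2^{-L}$ **do** (outer iteration)
&emsp;&emsp;$\mu:=(1-\theta)\mu$;
&emsp;&emsp;**while** $\delta>\frac1{2\rho}$ **do** (inner iteration)
&emsp;&emsp;&emsp;$\tilde\alpha:=$ the admissible $\alpha$ that minimizes $f(x+\alpha p,\mu)$;
&emsp;&emsp;&emsp;$x:=x+\tilde\alpha p$;
&emsp;&emsp;&emsp;**for** each $j$ with $\tilde x_j/x_j\notin(1/\rho,\rho)$ **do** $\tilde x_j:=x_j$ (update)
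&emsp;&emsp;**end**
&emsp;**end**
**end.**

This is the algorithm of [7], written so that the stopping test is made at the end of the inner loop, where a dual feasible $s$ is at hand. The test as printed in [7] is covered by Remark 4.8.

The solution of (3) is given by $y=(A\tilde X^2A^T)^{-1}A\tilde X^2(c-\mu X^{-1}e)$. The inverse is computed once, in $O(n^3)$ operations. An update changes $A\tilde X^2A^T$ by a matrix of rank one, so the Sherman–Morrison formula restores the inverse in $O(n^2)$ operations. Solving (3) then costs $O(n^2)$. As in [7], a linesearch is also charged $O(n^2)$; Remark 4.7 shows that an explicit steplength would do. With $K$ outer iterations, $N$ inner iterations, and $M$ updates in all, the total work is

$$O\big(n^3+(K+N+M)\,n^2\big). \tag{6}$$

## 4. Convergence analysis of the long-step algorithm

We bound $K$, $N$, and $M$ in turn, under the assumptions of §2 and §3. Whenever the stopping test is made we have $\delta\le\frac1{2\rho}$, so by (4) Lemma 2.1 applies.

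**THEOREM 4.1.** *There are $K\le\lceil\theta^{-1}\ln(2n4^L)\rceil=O(L/\theta)$ outer iterations. On termination, $x$ and $(y,s)$ are feasible for* (P) *and* (D)*, and $x^Ts\le2^{-L}$.*

*Proof.* After $k$ outer iterations, Lemma 2.1 gives $s>0$ and $x^Ts\le\frac32n(1-\theta)^k2^L$. This is at most $2^{-L}$ once $\theta k\ge\ln(2n4^L)$. □

For an inner iteration that starts at $x$, write $x^+:=x+\tilde\alpha p$ and $\Delta:=f(x,\mu)-f(x^+,\mu)$. The function $f(x+\alpha p,\mu)+\zeta\alpha\delta^2$ is strictly convex in $\alpha$ and tends to infinity where the ray leaves the bounded feasible set. Hence the admissible steplengths form a compact interval containing $0$, and $\tilde\alpha$ is well defined.

**LEMMA 4.2.** *In every inner iteration, $\Delta\ge\dfrac1{12\rho^4}$.*

*Proof.* Let $\bar\alpha:=1/(3\rho^3\delta)$ and $h:=\bar\alpha X^{-1}p$. By (4), $\|h\|\le1/(3\rho^2)\le\frac13$. So $x+\bar\alpha p>0$, and (2) together with $\delta>\frac1{2\rho}$ gives

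$$B(x+\bar\alpha p,x)=\sum_{j=1}^n\psi(1+h_j)\le\frac34\|h\|^2\le\frac1{12\rho^4}\le\frac12\bar\alpha\delta^2 .$$

Now (1) with base point $x$ yields

$$f(x,\mu)-f(x+\bar\alpha p,\mu)=\bar\alpha\delta^2-B(x+\bar\alpha p,x)\ge\frac12\bar\alpha\delta^2\ge\frac1{12\rho^4}.$$

Thus $\bar\alpha$ is admissible, and $\tilde\alpha$ does at least as well. □

**THEOREM 4.3.** *In each outer iteration the decreases $\Delta$ sum to at most $G$, and the number of inner iterations is at most*

$$12\rho^4G=\frac{12\,\theta\rho^4}{1-\theta}\Big(\theta n+\frac{\sqrt n}2\Big)+3\rho^4 .$$

*Proof.* The decreases telescope, so by Lemma 2.1 every partial sum is at most $G$. Now use Lemma 4.2. □

To count the updates, we measure the movement of a coordinate by

$$d(u,v):=\frac{|u-v|}{\max(u,v)}=1-r(u,v),\qquad r(u,v):=\min\Big(\frac uv,\frac vu\Big),\qquad u,v>0 .$$

Since $0<r\le1$, we have $r(u,w)\ge r(u,v)\,r(v,w)\ge r(u,v)+r(v,w)-1$. So $d$ satisfies the triangle inequality.

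**LEMMA 4.4.** *In every inner iteration, $\sum_{j=1}^n d(x_j,x_j^+)\le5\rho^2\sqrt n\,\Delta$.*

*Proof.* All steplengths in $[0,\tilde\alpha]$ are admissible, so $x^+$ minimizes $f(\cdot,\mu)$ on the segment from $x$ to $x^+$. Hence $\nabla f(x^+,\mu)^T(x-x^+)\ge0$. By (1) with base point $x^+$, and then (2),

$$\Delta\ge B(x,x^+)\ge\frac12\sum_{j=1}^n d(x_j,x_j^+)^2 .$$

The Cauchy–Schwarz inequality and Lemma 4.2 now give

$$\sum_{j=1}^n d(x_j,x_j^+)\le\sqrt{2n\Delta}\le\sqrt{24n}\,\rho^2\Delta. \qquad\square$$

**THEOREM 4.5.** *The total number of updates satisfies*

$$M\le\frac{5\rho^3\sqrt n}{\rho-1}\,KG=\frac{5\rho^3\sqrt n}{\rho-1}\left(\frac{\theta n+\frac12\sqrt n}{1-\theta}+\frac1{4\theta}\right)O(L).$$

*Proof.* Coordinate $j$ is updated only when $d(\tilde x_j,x_j)\ge1-1/\rho$, and $\tilde x_j$ is the value that $x_j$ had at its previous update or at the start. By the triangle inequality, the movements $d(x_j,x_j^+)$ since that moment sum to at least $1-1/\rho$. Adding over all updates, and using Lemma 4.4 and Theorem 4.3, we get

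$$\Big(1-\frac1\rho\Big)M\le\sum_{\text{inner iterations}}\ \sum_{j=1}^n d(x_j,x_j^+)\le5\rho^2\sqrt n\,KG .$$

Finally, $\theta K=O(L)$ by Theorem 4.1. □

Theorems 4.1, 4.3, and 4.5 imply Theorems 4.1, 4.5, and 4.7 of [7], respectively. The bound on the inner iterations in [7] has $3\sqrt n$ and $4\rho^4$ where ours has $\frac12\sqrt n$ and $3\rho^4$. The bound on the updates in [7] has the factor $2/\zeta\ge4$ where ours has $5$; the ratio, at most $\frac54$, is absorbed in $O(L)$.

**COROLLARY 4.6.** *Let $\rho>1$ be fixed. For every $\zeta\in[0,\frac12]$, with constants independent of $\zeta$, the following hold.*

- *For fixed $\theta\in(0,1)$, the algorithm takes $O(nL)$ iterations, $O(n^{1.5}L)$ updates, and $O(n^{3.5}L)$ arithmetic operations.*
- *For $\theta=\nu/\sqrt n<1$ with fixed $\nu>0$, it takes $O(\sqrt nL)$ iterations, $O(nL)$ updates, and $O(n^3L)$ arithmetic operations.*

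*Proof.* We have $N=O(KG)$ and $M=O(\sqrt n\,KG)$. In the first case $K=O(L)$ and $G=O(n)$. In the second, $K=O(\sqrt nL)$ and $G=O(1)$. Substitute in (6). □

*Remark* 4.7. The safeguard remains useful for inexact linesearches. Suppose that each step is merely admissible for a given $\zeta>0$ and has $\Delta\ge1/(12\rho^4)$. The explicit step $\bar\alpha$ is an example, with $\zeta=\frac12$. By (4), (5), and $\delta>\frac1{2\rho}$,

$$\sum_{j=1}^n d(x_j,x_j^+)\le\alpha\sqrt n\,\|X^{-1}p\|\le\alpha\sqrt n\,\rho\delta\le\frac2\zeta\,\rho^2\sqrt n\,\Delta .$$

This replaces Lemma 4.4. The three theorems then hold with $2/\zeta$, the factor of [7], in place of $5$.

*Remark* 4.8. As printed in [7], the stopping test is made just after $\mu$ is reduced to $\mu'$. It uses the slack $s'=c-A^Ty'$ that minimizes $\|Xs'-\mu'e\|$. With $s$ the slack before the reduction, $\|Xs'-\mu'e\|\le\|Xs-\mu'e\|\le\mu(\frac12+\theta\sqrt n)$, so again $x^Ts'\le\mu(n+\frac12\sqrt n)\le\frac32n\mu$. The bounds on $K$, $N$, and $M$ therefore hold for that test too.
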